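# Tight bounds on the number of constraints in assignment-variable ILP models for partitioning sporadic tasks

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the tradeoff between size and speedup factor in integer linear programs (ILPs) that partition $n$ constrained-deadline sporadic tasks among $m\ge 2$ unrelated processors. We consider ILPs that use only the $nm$ assignment variables and admit every feasible partitioning as a solution. For large $k$ and $n$ at least a constant times $\log k$, the worst-case number of constraints needed for speedup $1+1/k$ is $\Theta(nmk/\log\log k)$. In particular, an exact ILP of this kind may need $2^{\Omega(n)}$ constraints. If relative deadlines span a ratio $\Delta$, $n$ is unrestricted and $\rho>1$ is fixed, the worst-case number needed for speedup $1+\ln\rho$ is $m\log_\rho\Delta+O(m)$, in addition to the assignment equations. The lower bounds allow arbitrary coefficients and use no complexity assumption.

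**Keywords** task partitioning · sporadic tasks · speedup bound · relaxation complexity · lower bounds

## 1 Introduction

An ILP for partitioning real-time tasks must express, through linear inequalities, that each processor meets its deadlines. When deadlines may be shorter than periods, the exact condition refers to infinitely many interval lengths. ILP models therefore keep a limited number of constraints, and the resulting loss is measured by a speedup factor.

Baruah, Bonifaci, Bruni and Marchetti-Spaccamela [3] give two such tradeoffs for heterogeneous multiprocessors under earliest deadline first (EDF) scheduling. Their Model 1′, which improves on [11], has about $m\log_\rho d_{\max}$ demand constraints and speedup $1+\rho$. Their Model 2, built on the approximation of Albers and Slomka [1], has $nmk$ demand constraints and speedup $1+1/k$. They leave open whether polynomially many constraints can give an exact model, a difficulty already met in [2].

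In this paper we determine how far both tradeoffs can be improved. The earlier work known to us leaves this open:

- EDF feasibility is coNP-hard on one processor [6, 7], so an exact ILP cannot be *constructed* in polynomial time unless NP = coNP. This does not bound the number of inequalities in the smallest ILP, nor does it identify the right dependence on $k$.
- Many deadlines can be omitted from an EDF test, either adaptively [14] or by removing redundant inequalities [5]. These methods do not give worst-case bounds for a single system of inequalities that must serve all subsets of the tasks.

**Our approach.** We consider ILPs that, like those of [3], use only assignment variables and cut off no feasible partitioning. The number of inequalities required without auxiliary variables was studied for other problems by Jeroslow [8] and by Kaibel and Weltge [9], and we adapt their hiding-set argument. The main work is to build a small pool of tasks with many subsets, each of which overloads a processor only in its own short range of interval lengths. For the matching upper bound, we show that some constraints of Model 2 can always be saved, because a time scale that needs all of its checkpoints must be supported by tasks of many different utilizations.

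**Our results.** Table 1 summarizes the bounds; $\Delta$ is the ratio of the largest to the smallest relative deadline. With essentially the number of constraints of Model 1′, the best possible speedup is $1+\ln\rho$, compared with the earlier $1+\rho$. The size of Model 2 can be reduced by a factor of order $\log\log k$, and by no more. The question on exact models has a negative answer for this class of ILPs.

| Speedup | Constraints | Comments |
|---|---|---|
| $1+\rho$ | about $m\log_\rho d_{\max}$ suffice | Model 1′ of [3] |
| $1+\ln\rho$ | $m\log_\rho\Delta+O_\rho(m)$ suffice | Theorem 1 |
| $1+\ln\rho$ | $m\log_\rho\Delta$ are needed | Theorem 2; $n$ unrestricted |
| $1+1/k$ | $O(nmk)$ suffice | Model 2 of [3] |
| $1+1/k$ | $\Omega(nmk/\log\log k)$ are needed | Theorem 3; $k\ge C$, $n\ge C\log k$ |
| $1+1/k$ | $O(nmk/\log\log k)$ suffice | Theorem 4; $k$ large |
| $1$ | $m\,2^{\Omega(n)}$ are needed | Corollary 1 |

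**Table 1** Worst-case bounds for $m\ge2$, not counting the assignment equations. $C$ is an absolute constant.

**Outline of the paper.** Section 2 gives the definitions and the hiding-set lemma. Section 3 treats the dependence on $\Delta$. Sections 4 and 5 prove the lower and upper bounds in terms of $n$ and $k$. Section 6 concludes.

## 2 System model, background, and notation

A *uniprocessor task* $(c,d,p)$ has worst-case execution time (WCET) $c$, relative deadline $d$ and period $p\ge d$. Its utilization is $u=c/p$, and its *deadline instants* are $d,d+p,d+2p,\dots$ Its *demand* in an interval is $c$ times the number of its deadline instants there. For $0\le t_1\le t_2$, the demand in $(t_1,t_2]$ differs from $u(t_2-t_1)$ by at most $c$.

For a set $S$ of such tasks, let $U(S)$ be the total utilization and $\mathrm{dbf}(S,t)$ the total demand in $(0,t]$. Put
$$\mathrm{load}(S)=\sup_{t>0}\ \mathrm{dbf}(S,t)/t\ \ge\ U(S).$$
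EDF meets all deadlines of $S$ at speed $s$ if and only if $\mathrm{load}(S)\le s$ [4, 10].

An *instance* has tasks $\tau_1,\dots,\tau_n$ and processors $\pi_1,\dots,\pi_m$. On $\pi_j$, task $\tau_i$ behaves as $(c_{ij},d_i,p_i)$, with utilization $u_{ij}$. We write $\Delta=d_{\max}/d_{\min}$. An *assignment* is a vector $x\in\{0,1\}^{n\times m}$ with $\sum_jx_{ij}=1$ for all $i$. It is *feasible at speed $s$* if each processor receives load at most $s$. Logarithms are binary unless indicated.

**Definition 1** An *$s$-formulation* of an instance is a system of linear inequalities in the variables $x_{ij}$ such that

1. every assignment feasible at speed 1 satisfies the system, and
2. every assignment satisfying the system is feasible at speed $s$.

Its *size* is the number of inequalities.

The coefficients may be any real numbers and may depend on the instance in any way. Condition 1 asks for more than solvability of the ILP on feasible instances. Without it, an ILP could simply record one precomputed partitioning. Models 1′ and 2 fit Definition 1 when their parameter $\beta$ is set to $1$ and $1+1/k$, respectively.

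The next lemma is our version of the hiding-set argument [8, 9].

**Lemma 1** *Let $\mathcal T$ be a finite pool of uniprocessor tasks, with subsets $S_a$ of load greater than $s$. Let $m\ge2$ and $K\ge1$ be integers. There is an instance with $m$ processors and $2K|\mathcal T|$ tasks, having the deadlines and periods of $\mathcal T$, and there are assignments $x^{j,a}$ ($1\le j\le m$), none feasible at speed $s$, with the following property.*

*Suppose that a list $(j_1,a_1),\dots,(j_K,a_K)$, possibly with repetitions, satisfies*
$$\sum_{l:\,j_l=j}\mathrm{dbf}(S_{a_l},t)\le Kt\qquad\text{for all } j \text{ and } t>0. \tag{1}$$
*Then no inequality of an $s$-formulation is violated by all the assignments $x^{j_l,a_l}$.*

*Proof* Choose $\delta>0$ with $(1-\delta)\,\mathrm{load}(S_a)>s$ for all $a$. Take two copies of $\mathcal T$, with *home* processors $\pi_1$ and $\pi_2$. Replace each task $(c,d,p)$ by $K$ pieces with deadline $d$ and period $p$, giving $n=2K|\mathcal T|$ pieces. A piece has WCET $\delta d/n$ at home and $(1-\delta)c/K$ elsewhere. Pieces at home contribute load at most $\delta$ in total.

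For each $j$, fix a copy whose home is not $\pi_j$. The assignment $x^{j,a}$ puts all pieces of $S_a$ from that copy on $\pi_j$ and leaves everything else at home. It is not feasible at speed $s$.

For $r=1,\dots,K$, let $z^r$ place the $i$th piece of every task where $x^{j_l,a_l}$ does, with $l\equiv i+r \pmod K$. By (1), the demand on any processor in $(0,t]$ is at most $(1-\delta)t+\delta t$. Thus every $z^r$ satisfies the formulation. Since $\sum_rz^r=\sum_lx^{j_l,a_l}$, the claim follows. ∎

## 3 The optimal tradeoff in terms of the range of deadlines

### 3.1 An ILP with speedup factor $1+\ln\rho$

We let one inequality cover the whole range between two consecutive checkpoints, by discounting later jobs. Let
$$r=\max\{0,\lceil\log_\rho(\Delta/\ln\rho)\rceil\},\qquad a_h=d_{\min}\,\rho^h,$$
so that $a_r\ge d_{\max}/\ln\rho$. Let $Z_i$ be the set of deadline instants of $\tau_i$. For each processor $\pi_j$, impose
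$$\sum_i x_{ij}\sum_{z\in Z_i,\ z\le\rho a_h}\frac{c_{ij}}{\max(z,a_h)}\le1+\ln\rho\qquad(0\le h<r), \tag{2}$$
$$\sum_i x_{ij}\Big(u_{ij}+\frac{c_{ij}}{a_r}\Big)\le1+\ln\rho. \tag{3}$$

**Theorem 1** *For every $\rho>1$, Constraints (2)–(3) form a $(1+\ln\rho)$-formulation of size $m(r+1)$.*

*Proof* Let $S$ be the set assigned to $\pi_j$, and write $a=a_h$. For $z\le\rho a$ we have $1/\max(z,a)=1/(\rho a)+\int_{\max(z,a)}^{\rho a}t^{-2}\,dt$. Hence the left side of (2) equals
$$\frac{\mathrm{dbf}(S,\rho a)}{\rho a}+\int_a^{\rho a}\frac{\mathrm{dbf}(S,t)}{t^2}\,dt.$$
If $\mathrm{load}(S)\le1$, this is at most $1+\ln\rho$. In that case (3) also holds, since $U(S)\le1$ and $\sum_Sc\le\mathrm{dbf}(S,d_{\max})\le d_{\max}$.

Conversely, $\mathrm{dbf}(S,t)/t$ is zero for $t<a_0$. It is at most the left side of (2) for $t\in[a_h,a_{h+1}]$, and at most the left side of (3) for $t\ge a_r$. ∎

For $\rho=2$ and integer deadlines, this lowers the speedup 3 of Model 1 in [3] to $1+\ln2\approx1.69$, with at most one more constraint per processor.

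### 3.2 A matching lower bound

**Theorem 2** *For all $m\ge2$, $\rho>1$ and $\Delta>1$, there is an $m$-processor instance with $d_{\max}/d_{\min}\le\Delta$ on which every $(1+\ln\rho)$-formulation has size at least $m\log_\rho\Delta$.*

*Proof* Let $s=1+\ln\rho$, let $q\ge2$ be an integer, and put $K=\lfloor sq\rfloor+1$ and $t_a=(q/(q-1))^a$. For each integer $a\ge0$ with $t_a\le\Delta$, let $S_a$ consist of the task $(Kt_a/q,\ t_a,\ \lceil\Delta\rceil)$. Each set has load greater than $s$, and there are at least $(q-1)\ln\Delta$ sets. Apply Lemma 1.

Suppose that one inequality is violated by $x^{j,a}$ for $K-q+1$ distinct pairs $(j,a)$. List a pair with the smallest $a$, say $(j^*,a^*)$, exactly $q$ times, and list each other pair once.

The repeated pair contributes total WCET $Kt_{a^*}$, which is $K$ times the length of $(0,t_{a^*}]$. Any other pair contributes $Kt_a/q$, which is $K$ times the length of $(t_{a-1},t_a]$. On each processor these intervals are disjoint, lie within one period, and end at the respective deadlines. So (1) holds, a contradiction.

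Each inequality therefore excludes at most $K-q\le q\ln\rho+1$ pairs. All pairs must be excluded, so the size is at least
$$\frac{m(q-1)\ln\Delta}{q\ln\rho+1}.$$
For large $q$ this exceeds $\lceil m\log_\rho\Delta\rceil-1$, and the size is an integer. ∎

## 4 A lower bound in terms of the number of tasks

The preceding construction spends at least one task on each constraint of a processor. We now make each task responsible for almost $k$ of them.

**Theorem 3** *There is a constant $C$ such that, for all $m\ge2$, $k\ge C$ and $n\ge C\log k$, some instance with $m$ processors and at most $n$ tasks requires size $\Omega(nmk/\log\log k)$ in every $(1+1/k)$-formulation. Its parameters are rationals of $O(n)$ bits.*

Throughout this section, $Q=2^{11}$ and $B=Q^2$. Let $T=B^L$ be the largest power of $B$ not exceeding $k/2$, and let $\Sigma=\{0,Q,-Q\}+B\mathbb Z$.

For a target time $y$, we build a chain of $O(L)$ tasks whose demand stays below a straight line and almost touches it at $y$. Three differently scaled chains do so simultaneously only near $y$. Finally, chains for different time scales are made to share most of their tasks.

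### 4.1 Three building blocks

The first lemma replaces a task by tasks of longer period, preserving its demand at $y$ and increasing it nowhere.

**Lemma 2** *Let $f$ be the dbf of a task $(c,D,P)$ with $D\in\{P/2,P\}$. Let $q\in\{1,Q\}$ and $y\ge0$. There exist*

- *a task $(qc,D',BP)$ with $D'\in\{BP/2,BP\}$, whose dbf we call $f'$, and*
- *a set $\Gamma$ of at most two tasks of period $BP$, with deadlines that are multiples of $P/2$ and WCETs in $\{c,2c,\dots,Bc\}$,*

*such that $\psi(t)=f(t)-f'(t)-\mathrm{dbf}(\Gamma,t)$ satisfies:*

*(a) $\psi(t)$ is a nonnegative integer multiple of $c$ for all $t\ge0$;*

*(b) $\psi(y)=0$;*

*(c) if $\psi(t)=0$, then $t/P$ or $(t-y)/P$ is within distance 2 of $\Sigma$.*

*Proof* Scale time and work so that $P=c=1$. The function $\psi$ constructed below has period $B$, so we may assume $y\in[0,B)$. Set $D'=B$ if $y<B/2$, and $D'=B/2$ otherwise. Let $\varphi=f-f'$. Then $\varphi(0)=0$ and $\varphi(t+B)=\varphi(t)+B-q$.

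Let $x\in\{0,y\}$. By the choice of $D'$, the $h$th jump of $f'$ strictly after $x$ occurs no earlier than $x+(h-\frac12)B$. By that time $f$ has grown by at least $(h-\frac12)B\ge hq$. Hence
$$\varphi(t)\ge\varphi(x)\qquad\text{for all }t\ge x. \tag{4}$$
In particular $0\le\varphi(y)\le\varphi(B)=B-q$.

Let $d=\lfloor2y\rfloor/2$. All jumps occur at multiples of $1/2$, so $\varphi$ is constant on $[d,y]$. Take
$$\Gamma=\{(\varphi(y),d,B),\ (B-q-\varphi(y),B,B)\},$$
omitting tasks of WCET zero. The first task is omitted if $d=0$.

On $[0,B)$, $\mathrm{dbf}(\Gamma,t)$ equals $0$ before $d$ and $\varphi(y)$ from $d$ on. It grows by $B-q$ per period. Thus $\psi$ has period $B$, (b) holds, and (4) gives (a).

If $\psi(t)=0$ with $t\in[0,B)$, then $\varphi(t)=\varphi(x)$ for some $x\in\{0,y\}$. So $f(t)-f(x)=f'(t)-f'(x)\in\{0,q,-q\}$. Since $f(t)-f(x)$ is within 1 of $t-x$, (c) follows. ∎

Call a real number $x$ *special at level $j$* if $x/B^j$ is within distance 3 of $\Sigma$. Say that $t$ *matches* $y$ under $\xi$ if, for every $j=1,\dots,L-1$, at least one of $\xi t$ and $\xi(t-y)$ is special at level $j$. Let $E=B^{55}$.

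**Lemma 3** *There are $\xi_1',\xi_2',\xi_3'\in[1,2]$ and a set $Y$ of $\Omega(T)$ integers in $[T,5T/4]$, at mutual distance greater than $2E+2$, with the following property. For $y\in Y$, no integer $t\in[T,3T]$ with $|t-y|\ge E$ matches $y$ under all three of $\xi_1',\xi_2',\xi_3'$.*

*Proof* Choose the three numbers independently and uniformly. Fix $y$ and $t$ with $B^h\le|t-y|<B^{h+1}$, where $55\le h\le L$.

For $x\in\{t,t-y\}$ and uniform $\xi\in[1,2]$, the number $\xi x$ is uniform on an interval of length at least $B^h$. Its residue modulo $B^h$ therefore has density at most twice the uniform density. Under the uniform density, the base-$B$ digits in positions $1,\dots,h-1$ are independent. Being special at level $j$ confines digit $j$ to 21 values.

A match makes one of the two numbers special on at least half of these $h-1$ levels. Its probability is thus at most
$$4\cdot2^{h-1}(21/B)^{(h-1)/2}\le4(10/Q)^{h-1}.$$
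For fixed $y$, the probability that some $t$ with $|t-y|\ge E$ matches under all three numbers is at most
$$\sum_{h\ge55}2B^{h+1}\cdot64\,(10/Q)^{3(h-1)}=2^{51}\sum_{h\ge55}(1000/Q)^{h-1}\le\frac14.$$
So for some choice, at least three quarters of the integers in $[T,5T/4]$ have no such $t$. Keep every $(2E+3)$th of them. ∎

The third lemma organizes the sharing. It uses the familiar dyadic merging of monotone paths, as in rectilinear Steiner arborescences [12].

**Lemma 4** *For every $W\ge1$ there are lattice paths indexed by $w=0,\dots,W-1$ that together visit $O(W\log L+L)$ points. Path $w$ starts at $(w,2w)$ and makes $L$ steps. Each step is $(1,0)$ or $(1,1)$, and the first is $(1,1)$.*

*Proof* For $\ell\ge0$, put $x_\ell=2^\ell\lfloor w/2^\ell\rfloor$ and
$$v_\ell=(x_\ell+2^{\ell+1}-1,\ 2x_\ell+2^{\ell+1}-1).$$
Then $v_0=(w+1,2w+1)$, and $v_{\ell+1}-v_\ell$ is either $(2^{\ell+1},2^{\ell+1})$ or $(2^\ell,0)$. Path $w$ runs from $(w,2w)$ through $v_0,v_1,\dots$ and stops after $L$ steps.

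The segment from $v_\ell$ to $v_{\ell+1}$ is used only if $2^\ell\le L$, and it depends only on $\ell$ and $\lfloor w/2^\ell\rfloor$. The number of points is therefore at most $2W+\sum_{2^\ell\le L}(W/2^\ell+1)2^{\ell+1}=O(W\log L+L)$. ∎

### 4.2 Proof of Theorem 3

Let $U=1-8/T\ge1/2$ and $\gamma=U/3$. Round each $\xi_i'$ of Lemma 3 down to a multiple $\xi_i$ of $1/T$. For each $w\in\{0,\dots,W-1\}$ and $y\in Y$ we define a set $S_{w,y}$. While $w$ is fixed, time and work are measured in units of $B^w$.

*The chains.* Let $(w+j,e_j)$, $j=0,\dots,L$, be path $w$, and fix $i\in\{1,2,3\}$. Start from the task $(\gamma,1,1)$ and apply Lemma 2 successively $L$ times, always with target $\xi_iy$. Step $j=0,\dots,L-1$ uses $q=Q^{e_{j+1}-e_j}$. It acts on a task with period $B^j$ and WCET $\gamma Q^{e_j-2w}$, and produces the next such task, a set $\Gamma_j$, and a function $\psi_{i,j}$.

Chain $i$ consists of $\Gamma_0,\dots,\Gamma_{L-1}$ and the last task produced, with all parameters divided by $\xi_i$. By telescoping, the three chains have total dbf
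$$F(t)=\sum_{i=1}^3\frac1{\xi_i}\Big(\gamma\lfloor\xi_it\rfloor-\sum_{j=0}^{L-1}\psi_{i,j}(\xi_it)\Big).$$
Lemma 2(a) and (b) give
$$F(t)\le Ut\quad\text{for all }t,\qquad F(y)>Uy-1. \tag{5}$$
We also claim that
$$F(t)\le Ut-Q/12\qquad\text{if } t\in[T,3T]\text{ and }|t-y|\ge E+1. \tag{6}$$

Suppose that $\psi_{i,j}(\xi_it)=0$ for all $i$ and all $j\ge1$. Replacing $t$ by $\lfloor t\rfloor$ and $\xi_i$ by $\xi_i'$ changes $\xi_it$ and $\xi_i(t-y)$ by at most $5\le B^j$. By Lemma 2(c), $\lfloor t\rfloor$ then matches $y$ under all three $\xi_i'$, contrary to Lemma 3.

So some $\psi_{i,j}(\xi_it)$ with $j\ge1$ is positive. It is at least $\gamma Q$, because the first step of the path is $(1,1)$. Since $\gamma Q/\xi_i\ge Q/12$, (6) follows.

*An isolated overload.* Let $S_{w,y}$ consist of the three chains and the task $(12,T,10T)$. The dbf of this last task is zero for $t<T$, at most $12t/T$ for all $t$, and at most $4t/T$ for $t\ge3T$. As $T\le y\le5T/4$, (5) gives
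$$\mathrm{dbf}(S_{w,y},y)>y-10-1+12\ge(1+0.8/T)\,y.$$
Hence $\mathrm{load}(S_{w,y})>1+1/k$.

Let $J_{w,y}=\{t\in[T,3T]:|t-y|<E+1\}$. Since $Q/12\ge24\ge8t/T$ on $[T,3T]$, (5) and (6) give
$$\frac{\mathrm{dbf}(S_{w,y},t)}t\le\begin{cases}1+4/T&\text{if }t\in J_{w,y},\\ 1-4/T&\text{otherwise.}\end{cases} \tag{7}$$

*Counting inequalities.* Return to absolute units. The intervals $B^wJ_{w,y}$ are pairwise disjoint, by the spacing of $Y$ and because $B>3$. By (7), any two sets with distinct indices have total dbf at most $2t$ for all $t$. Any single set also has dbf at most $2t$.

Apply Lemma 1 with $K=2$; the value $\delta=1/(10T)$ works in its proof. Every list of two distinct pairs satisfies (1), so each inequality excludes at most one of the assignments. The size is therefore at least $mW|Y|=\Omega(mWk)$.

*Counting tasks.* For every visited lattice point $(b,e)$ and every $i$, put in the pool two copies of each task with

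- period $B^{b+1}/\xi_i$,
- deadline a multiple of $B^b/(2\xi_i)$, and
- WCET in $\{1,\dots,B\}\cdot\gamma Q^e/\xi_i$.

These are $O(1)$ tasks per point. Add the task $B^w\cdot(12,T,10T)$ for each $w$. The pool now contains every $S_{w,y}$, and by Lemma 4 the instance has $O(W\log L+L)$ tasks.

As $L=\Theta(\log k)$ and $n\ge C\log k$, we can take $W=\Theta(n/\log\log k)$. All parameters have $O(W+L)=O(n)$ bits. ∎

A 1-formulation is also a $(1+1/k)$-formulation. Taking $k=2^{\lfloor n/C\rfloor}$ gives the following.

**Corollary 1** *For all $m\ge2$ and all large $n$, there is an instance with $m$ processors, at most $n$ tasks and $O(n)$-bit parameters on which every 1-formulation has size $m\,2^{\Omega(n)}$.*

## 5 An ILP that matches the lower bound

We now show that the factor $\log\log k$ in Theorem 3 cannot be removed.

**Theorem 4** *For all sufficiently large $k$, every instance has a $(1+1/k)$-formulation of size $O(nmk/\log\log k)$.*

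For each processor $\pi_j$, the formulation has the constraint $\sum_iu_{ij}x_{ij}\le1$. For each $t$ in a set of checkpoints chosen for that processor, it also has the constraint
$$\sum_i\Big\lfloor\frac{t+p_i-d_i}{p_i}\Big\rfloor c_{ij}\,x_{ij}\le t.$$
Condition 1 of Definition 1 clearly holds. We fix one processor and choose its checkpoints.

Call $(S,t)$ *critical* if $U(S)\le1$ and $\mathrm{dbf}(S,t)/t=\mathrm{load}(S)>1+1/k$. Every $S$ with $U(S)\le1$ and load greater than $1+1/k$ belongs to a critical pair, because $\mathrm{dbf}(S,t)/t\to U(S)$ as $t\to\infty$. A checkpoint $y$ *detects* the pair if $\mathrm{dbf}(S,y)>y$. It suffices to detect all critical pairs.

### 5.1 Windows and utilization classes

In this section, $T=2^L$ is the power of two in $[8k,16k)$, and $L$ is assumed large. *Window* $z\in\mathbb Z$ is the interval $(2^zT,2^{z+1}T]$. When discussing it we use $2^z$ as the unit of time and work, so that it becomes $(T,2T]$.

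Let $(S,t)$ be critical, with $t$ in the window and load $\lambda$. Put $y=\lceil t\rceil$. Then
$$\mathrm{dbf}(S,y)>t+8>y+7. \tag{8}$$
So the $T$ integers of the window always suffice as checkpoints for it. Moreover, for integers $0\le b<L$,
$$\mathrm{dbf}(S,y)-\mathrm{dbf}(S,y-2^b)\ \ge\ \lambda t-\lambda(y-2^b)\ \ge\ \lambda(2^b-1)\ \ge\ U(S)2^b-1. \tag{9}$$

The *depth* of a task in the window is $\lceil\log p\rceil$. A task is *short* if $p\le1$; the short tasks of $S$ have total WCET at most 1. A task is *active* if it is not short and has a deadline instant in $(T/2,2T]$.

Each task is active in at most $L+3$ windows. Its first instant accounts for two, and a later instant requires $1<p<2T$.

A window without active tasks contains no critical $t$. Indeed, the demand of $S$ in $(T/2,t]$ would be greater than $(1+1/k)(t-T/2)$ and at most $t-T/2+1$, contradicting $T\ge8k$. Thus only $O(nL)$ windows matter.

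Let $r_0,\dots,r_1$ be the integers $r$ with $L^{1/4}\le16^r\le L^{1/2}$. There are $\Theta(\log L)$ of them. The *class* of a task is the least such $r$ with $u>2^{-16^r}$, if one exists. It does not depend on the window.

Let $\eta=2^{-12}$. An index $r\in(r_0,r_1]$ is *quiet* for a window if, for all integers $0\le g\le r-r_0$ and $h\ge1$, at most $\eta2^gh$ tasks of class $r-g$ have depth in $[1,h]$. A window is *regular* if it has a quiet index and at most $L^2$ active tasks.

**Lemma 5** *Only $O(n/\log L)$ windows are not regular.*

*Proof* At most $O(n/L)$ windows have more than $L^2$ active tasks.

For the other condition we use the covering argument of the Hardy–Littlewood maximal inequality. Given a multiset of $N$ integers and $\mu>0$, call an integer $z$ heavy if some interval $(z,z+h]$ contains more than $\mu h$ of them. Take the least heavy $z$ with such an interval, then the least heavy integer that is at least $z+h$, and continue. The chosen intervals are disjoint, and their translates $[z,z+h)$ cover all heavy integers. So at most $N/\mu$ integers are heavy.

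Apply this to the values $\lceil\log p\rceil$, in absolute units, of each class, with $\mu=\eta2^g$. Summing over classes and over $g$, at most $2n/\eta$ pairs (window, index) are not quiet. Hence at most $2n/(\eta(r_1-r_0))$ windows have no quiet index. ∎

### 5.2 Critical sets in a regular window

Fix a regular window with quiet index $r$. Put
$$a=16^r,\qquad G=2^{a/64},\qquad H_g=16a/4^g\quad(0\le g\le r-r_0).$$
Note that $L^{1/4}\le H_g\le16\sqrt L$.

Let $\mathcal A_g$ be the set of tasks of class $r-g$ with depth in $[1,H_g]$. Let $\mathcal A=\bigcup_g\mathcal A_g$, and for $g\ge1$ let $\mathcal B_g=\bigcup_{g'\ge g-1}\mathcal A_{g'}$. Quietness gives $|\mathcal A_g|\le16\eta a2^{-g}$, and so
$$|\mathcal A|\le a/128,\qquad|\mathcal B_g|\le4\eta2^gH_g. \tag{10}$$

Let $y$ be an integer of the window. An integer $b\in[0,H_g)$ is *$g$-bad* for $y$ if some task in $\mathcal B_g$ of depth greater than $b+2g$ has a deadline instant in $(y-2^b,y]$.

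Divide the window into *blocks* $(y_0,y_0+G^2]$ of length $G^2$. Call $y$ *exceptional* if one of the following holds.

- **(E1)** An active task has a deadline instant in $(y-2^b,y]$ for some integer $b\ge0$ with $2^b\le\min(p,T)/L^4$.
- **(E2)** For some $g\ge1$, at least $H_g/4$ integers are $g$-bad for $y$.
- **(E3)** The block of $y$ contains a deadline instant of a task with $p>L^4G^2$.

**Lemma 6** *There are $O(T/L^2)$ exceptional integers.*

*Proof* An active task has at most $3T/\min(p,T)$ instants in $(T/2,2T]$. It thus causes (E1) for at most $3T/L^4$ integers. A task as in (E3) is active and has at most $2T/(L^4G^2)$ instants in the window, so it causes (E3) for at most $2T/L^4$ integers. These two conditions account for at most $5T/L^2$ integers.

For (E2), fix $g$. Every bad $b$ lies in an interval $[b,h)$ of length greater than $2g$, where $h$ is the depth of a task witnessing it. Any finite family of intervals has a disjoint subfamily covering at least half of its union. So (E2) yields distinct tasks of $\mathcal B_g$ with disjoint intervals $[b_i,h_i)$, whose lengths $\ell_i>2g$ sum to at least $H_g/8$.

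Fix these tasks and lengths, and order them so that $L\ge h_1>b_1\ge h_2>b_2\ge\cdots$. We impose in turn the conditions that task $i$ has an instant in $(y-2^{b_i},y]$.

Consider a run of $2^{b'}$ consecutive integers $y$, with $b'\ge h_i$. The relevant instants of task $i$ lie in an interval of length at most $\frac32 2^{b'}$, and its period exceeds $2^{h_i-1}$. So there are at most $4\cdot2^{b'-h_i}$ of them, each allowing a run of $2^{b_i}$ integers. Starting from the whole window, the fraction of integers meeting all the conditions is therefore at most
$$\prod_i4\cdot2^{-\ell_i}\le2^{-H_g/16}\prod_i4\cdot2^{-\ell_i/2}.$$

Now sum over all choices of tasks and lengths. Since $\sum_{\ell>2g}4\cdot2^{-\ell/2}\le10\cdot2^{-g}$, (10) bounds the total by
$$2^{-H_g/16}(1+10\cdot2^{-g})^{|\mathcal B_g|}\le2^{-H_g/16}e^{40\eta H_g}\le2^{-H_g/32}.$$
As $H_g\ge L^{1/4}$, the sum over the $O(\log L)$ values of $g$ is at most $1/L^2$. ∎

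The next lemma shows that a critical set draws all its significant tasks from the small set $\mathcal A$.

**Lemma 7** *Let $(S,t)$ be critical, with $t$ in the window and $y=\lceil t\rceil$ not exceptional. Then every task of $S\setminus\mathcal A$ is short or has $u\le G^{-4}$.*

*Proof* Tasks with $u>G^{-4}=2^{-a/16}$ have class at most $r-1$. It therefore suffices to show that each task of $S$ of class $r-g$ has depth at most $H_g$. We use downward induction on $g=r-r_0,\dots,1$.

Write $\alpha=16^{r-g}\ge L^{1/4}$ and $H=H_g=16\cdot4^g\alpha$. Suppose that $S$ contains a task of class $r-g$ and depth greater than $H$. Let $S'$ be the set of tasks of $S$ with $u>2^{-16\alpha}$, that is, of class at most $r-g+1$. Define
$$\Phi(j)=\sum_{S'}u\min(1,p/2^j)=\Phi^+(j)+\Phi^-(j),$$
where
$$\Phi^+(j)=\sum_{S':\,p>2^j}u,\qquad\Phi^-(j)=2^{-j}\sum_{S':\,p\le2^j}c.$$
Then
$$\Phi(0)\le1,\qquad\Phi(H)>2^{-\alpha},\qquad\Phi(j+1)\le\Phi(j)-\Phi^-(j)/2. \tag{11}$$

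Since (E2) fails, at least $H/4$ integers $b\in[H/4,3H/4)$ are not $g$-bad. Take one of them, and let $j=b+2g<H$ and $I=(y-2^b,y]$. Since (E1) fails and $2^b\le T/L^4$, every task that is not short and has an instant in $I$ is active and has $p<L^42^b$. In particular, its depth is at most $H$.

No task of $S'$ with $p>2^j$ has an instant in $I$. Such a task would have depth in $[1,H]$ and would belong to $\mathcal B_g$: directly if its class is $r-g$ or $r-g+1$, and by the induction hypothesis otherwise. It would then make $b$ a $g$-bad integer.

Each remaining task of $S$ has demand at most $u2^b+c$ in $I$, and none if it has no instant there. Among the tasks of $S\setminus S'$ with an instant in $I$, the short ones have total WCET at most 1. The others have total WCET at most $L^2\cdot2^{-16\alpha}\cdot L^42^b$. So (9) gives
$$U(S)2^b-1\le\big(U(S)-\Phi^+(j)\big)2^b+2^j\Phi^-(j)+1+L^62^{b-16\alpha}.$$
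Using $b\ge H/4\ge16\alpha$ and $\Phi(j)>2^{-\alpha}$, we obtain
$$\Phi^+(j)\le4^g\Phi^-(j)+(2+L^6)2^{-16\alpha}\le4^g\Phi^-(j)+\Phi(j)/2.$$
Hence $\Phi^-(j)\ge\Phi(j)/(2(4^g+1))$, and (11) yields
$$\Phi(j+1)\le\Big(1-\frac1{5\cdot4^g}\Big)\Phi(j).$$

This holds for at least $H/4=4\cdot4^g\alpha$ values of $j<H$, and $\Phi$ is nonincreasing. Therefore $\Phi(H)\le e^{-4\alpha/5}<2^{-\alpha}$, contradicting (11). ∎

### 5.3 Choosing the checkpoints

The last step uses the standard square-root bound for approximating a convex function by tangents (see, e.g., [13]). We include the short argument.

**Lemma 8** *A set of $O(T/L^2)$ checkpoints detects every critical pair $(S,t)$ with $t$ in a given regular window.*

*Proof* Take all exceptional integers as checkpoints. By (8), it remains to handle pairs for which $y=\lceil t\rceil$ is not exceptional.

Fix a block and a set $A\subseteq\mathcal A$. For $\mu\in[0,1]$, let $y(\mu)$ be the largest integer $v$ of the block that maximizes
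$$\theta_\mu(v)=\mathrm{dbf}(A,v)-\mu v.$$
The function $y(\mu)$ is nonincreasing. Hence the pair $(\lfloor\mu G\rfloor,\lceil y(\mu)/G\rceil)$ takes at most $2G$ values. For each value, choose a representative $\mu'$ and add the checkpoint $y(\mu')$. If $\mu'$ represents $\mu$, then
$$\theta_\mu(y(\mu'))\ge\theta_\mu(y(\mu))-|\mu-\mu'|\,|y(\mu)-y(\mu')|\ge\theta_\mu(y(\mu))-1. \tag{12}$$

Do this for all blocks and all $A$. By (10), $2^{|\mathcal A|}\le\sqrt G$. The number of checkpoints added is thus at most
$$(T/G^2)\cdot\sqrt G\cdot2G=2T/\sqrt G\le T/L^2.$$

Now take a remaining critical pair and the block containing $y$. Let $A=S\cap\mathcal A$, and let $1-\mu$ be the utilization of the short tasks of $S$. By Lemma 7, the other tasks of $S$ have $u\le G^{-4}$. Those with an instant in the block are active, and have $p\le L^4G^2$ because (E3) fails. Their total demand in the block is at most
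$$L^2G^{-4}(G^2+L^4G^2)\le1.$$

Consequently, between any two integers of the block, the change in $\mathrm{dbf}(S,v)-v$ differs from the change in $\theta_\mu(v)$ by at most 2. By (8) and (12), the checkpoint $y^*=y(\mu')$ satisfies
$$\mathrm{dbf}(S,y^*)-y^*\ge\mathrm{dbf}(S,y)-y-3>0.\qquad∎$$

*Proof of Theorem 4* Use all $T$ integers in each window that is not regular. Use Lemma 8 in each of the $O(nL)$ regular windows that have an active task. By Lemma 5, the number of checkpoints per processor is
$$O(nT/\log L)+O(nL\cdot T/L^2)=O(nk/\log\log k).\qquad∎$$

## 6 Summary and conclusions

For ILPs in the assignment variables that retain every feasible partitioning, we have determined both size–speedup tradeoffs of [3]. Speedup $1+\ln\rho$ costs $\log_\rho\Delta+O_\rho(1)$ constraints per processor in the worst case. Speedup $1+1/k$ costs $\Theta(nk/\log\log k)$ constraints per processor, for large $k$ and $n\ge C\log k$. Exactness can cost exponentially many.

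The ILP of Section 3.1 improves the speedup guarantee already at small parameter values. The saving in Section 5 is only asymptotic, since its constants are large. Its practical meaning is that Model 2 is close to the smallest ILP of its kind. Our lower bounds do not apply to ILPs with auxiliary variables, and we leave open how much such variables can reduce the dependence on $k$.
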